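# THE NOISE GAIN OF ENVELOPE CONSTRAINED FILTERS AT LOW SIDELOBE LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An envelope constrained (EC) filter is normally designed for a prescribed number of taps. In this paper the number of taps is left free, and a fixed real pulse of finite length is compressed to a single unit peak with sidelobes at most $\delta$. If the pulse has spectral nulls, of highest order $r$, the least noise gain is shown to be asymptotic to $\kappa\delta^{1-2r}$ as $\delta\to0$. The constant $\kappa$ is given by a variational problem and depends on the rational relations among the null frequencies.

For a pulse with $J\ge1$ nulls, all simple, the regularized least squares filter with the same peak sidelobe is noisier by a limiting factor between $3/2$ and $7\sqrt J$. Both $3/2$ and the order $\sqrt J$ are attained. The rectangular pulse of length $m\ge3$ has $\kappa=1/12$, whereas almost every sufficiently small symmetric perturbation of it has $\kappa$ of order $m^{-1/2}$. The optimal filter always has finitely many taps, of order $1/\delta$ if there is a null and of order $\log(1/\delta)$ otherwise.

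## 1. INTRODUCTION

EC filter design seeks the filter of least noise gain whose response to a known pulse fits a mask [1]–[4]. Vo, Cantoni and Teo [5] motivate the problem as an alternative to least squares, solve it by a penalty method, and compress a rectangular pulse with 21 taps. That pulse has spectral nulls and no stable inverse. It is therefore natural to ask what happens when the mask is tightened and the taps are unlimited. How much noise is unavoidable, how many taps are used, and how much is gained over least squares?

In [2], duality was developed for the problem in Hilbert space. In [6], a sidelobe constrained filter was derived for rectangular pulses, and in [7] long mismatched filters were studied numerically. In [8], rates were obtained for approximating the inverse of a polynomial in $\ell^p$ norms, with no account of noise. In [9], sharp inequalities related to our dual problem were found, with $\ell^2$ in place of $\ell^1$ and for pure difference operators. Diophantine effects occur in periodic boxcar deconvolution [10], where they measure how closely the Fourier frequencies approach the nulls. To our knowledge, the small-$\delta$ behavior of the optimal EC filter for a general pulse has not been determined.

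In this paper, the leading term of the noise gain is found for every real pulse of finite length. The constant involves the mean absolute value of a sum of sinusoids at the null frequencies, and is discontinuous in those frequencies. For simple nulls, it yields the exact worst case and the order of the best case of the advantage over regularized least squares. The optimal length is determined up to a constant factor, and asymptotically unless the nulls have unequal orders.

Several ideas are borrowed. Finite support as a consequence of duality is familiar from mixed $H_2/\ell_1$ control [11]. Rescaling a bias–variance problem to a continuous one follows Donoho and Low [12]. The scalar form of the limit problem goes back to Sz.-Nagy [13] for $r=1$ and to Berkovitz and Pollard [14] for $r=2$. The support estimate is a discrete version, for several frequencies, of the energy method of [15].

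## 2. THE UNRESTRICTED EC FILTERING PROBLEM

Let $s=(s_0,\dots,s_d)$ be a real pulse of length $m=d+1\ge2$ with $s_0s_d\ne0$, and write $s(z)=\sum s_jz^j$. A real filter $u\in\ell^2(\mathbb Z)$ has output $\psi=s*u$. For $\delta>0$, problem $(P_\delta)$ is

$$\min\|u\|^2\quad\text{subject to}\quad \psi_0=1,\qquad |\psi_k|\le\delta\quad(k\ne0).$$

This covers the mask used in [5]. If the peak must lie in $[A,A']$ with $A>0$, and the sidelobes in $[-B,B]$, then scaling shows that the optimal peak is $A$. The solution is therefore $A$ times that of $(P_{B/A})$.

**Lemma 2.1.** *Problem $(P_\delta)$ has a unique solution $u_\delta$, and $u_\delta$ has finite support.* (See A.1 for proof.)

Let $E(\delta)=\|u_\delta\|^2$, and let $n(\delta)$ be the number of taps from the first nonzero tap of $u_\delta$ to the last. By uniqueness, every shorter admissible filter is strictly noisier, and no longer filter is better.

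A *null* is a zero of $s(z)$ on the unit circle. Let $Z$ be the set of nulls and $J=|Z|$. For $\zeta\in Z$ of multiplicity $r_\zeta$, put

$$a_\zeta=|s^{(r_\zeta)}(\zeta)|/r_\zeta!\,.$$

When $Z\neq\emptyset$, let $r=\max r_\zeta$ and $Z_*=\{\zeta:r_\zeta=r\}$. Throughout, $C$ denotes positive constants depending only on $s$.

## 3. THE LIMIT PROBLEM

Suppose that $Z\ne\emptyset$. Let $V=\{c\in\mathbb C^{Z_*}:c_{\bar\zeta}=\overline{c_\zeta}\}$, and for $c\in V$ define

$$N(c)=\lim_{n\to\infty}\frac1{2n+1}\sum_{|k|\le n}\Big|\sum_{\zeta\in Z_*}c_\zeta\zeta^k\Big|.$$

The summand is almost periodic, so its averages over all long intervals have this same limit. Orthogonality of the sequences $\zeta^k$ gives

$$\max_\zeta|c_\zeta|\le N(c)\le\|c\|_2. \tag{1}$$

For compactly supported $V$-valued functions $f$ in the Sobolev space $H^r(\mathbb R)$, let

$$I(f)=\frac12\sum_{\zeta\in Z_*}a_\zeta^2\int|f_\zeta^{(r)}|^2+\int N(f)-\sum_{\zeta\in Z_*}f_\zeta(0).$$

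The components $f_\zeta$ will be the rescaled envelopes of the Lagrange multipliers at the null frequencies. The following theorems are proved in A.2–A.4.

**Theorem 3.1.** *The functional $I$ has a unique minimizer $f$ in this class. It is real, even and nonzero, and*

$$\kappa:=-2I(f)=\sum_{\zeta\in Z_*}a_\zeta^2\int|f^{(r)}_\zeta|^2>0.$$

**Theorem 3.2.** *Suppose that $s$ has a null, and let $\tau=\max\operatorname{supp}f$. As $\delta\to0$:*

*(i) $\delta^{2r-1}E(\delta)\to\kappa$.*

*(ii) $1/(C\delta)\le n(\delta)\le C/\delta$.*

*(iii) If all nulls have the same order, then $\delta\,n(\delta)\to2\tau$.*

**Theorem 3.3.** *Suppose that $s$ has no null. Let $\rho$ be the largest modulus of a zero of $s(z)s(1/z)$ in the unit disc, and let $\ell$ be the highest multiplicity of a zero of that modulus. As $\delta\to0$,*

$$E(\delta)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|s(e^{i\theta})|^2}+O(\delta),\qquad n(\delta)=\frac{2\log\frac1\delta+2(\ell-1)\log\log\frac1\delta}{\log(1/\rho)}+O(1).$$

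Thus the order of the nulls sets the growth rate of the noise, but the growth rate of the length depends only on whether a null is present.

## 4. COMPARISON WITH LEAST SQUARES FILTERS

In this section $J\ge1$ and all nulls are simple. Label the numbers $a_\zeta$ as $a_1\le\dots\le a_J$, let $V_0$ consist of the real vectors in $V$, and put

$$\sigma=\sum_i\frac1{a_i},\quad b=\sum_i\frac1{a_i^2},\quad W=\sum_i\frac{\sqrt i}{a_i^2},\quad \nu=\min\Big\{N(c):c\in V_0,\ \sum c_\zeta=1\Big\}.$$

The nulls are called *independent* if $\pi$ and the null angles in $(0,\pi)$ are linearly independent over $\mathbb Q$.

**Theorem 4.1.** *For a pulse whose nulls are all simple:*

*(i) $\kappa\le b/(12\nu)$. If the vector $c^\circ_\zeta=a_\zeta^{-2}/b$ has $N(c^\circ)=\nu$, then $\kappa=b/(12\nu)$ and $2\tau=1/\nu$.*

*(ii) $W/27\le\kappa\le\sigma^2/12$.*

*(iii) If the nulls are independent, then $\kappa\le W$ and $\kappa\le b\sqrt{3J}/12$.*

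For independent nulls, $W$ therefore gives $\kappa$ up to an absolute factor.

Let $e_0$ be the unit impulse. The regularized least squares filter minimizes $\|s*v-e_0\|^2+\alpha\|v\|^2$ over $\ell^2(\mathbb Z)$. Rescale it so that its output at time $0$ is $1$, and denote its peak sidelobe by $\delta_\alpha$ and its noise gain by $E_\alpha$.

**Theorem 4.2.** *For a pulse with $J\ge1$ nulls, all simple,*

$$\Gamma:=\lim_{\alpha\to0}\frac{E_\alpha}{E(\delta_\alpha)}=\frac{\sigma^2}{8\kappa},\qquad \frac32\le\Gamma\le7\sqrt J.$$

*The pulse $(1,-1)$ has $\Gamma=3/2$. For every $J\ge2$, some pulse with $J$ simple nulls has $\Gamma>0.43\sqrt J$.*

Both theorems are proved in A.5. For these pulses, the EC filter gains at least $1.76$ dB in the limit.

## 5. EXAMPLES

The first example shows the dependence on arithmetic. The corollaries are proved in A.6.

**Corollary 5.1.** *Let $s=(1,-2\cos\theta,1)$ with $0<\theta<\pi$. Then $\delta E(\delta)\to1/(24\mu\sin^2\theta)$ and $\delta\,n(\delta)\to1/\mu$, where, with $p/q$ in lowest terms,*

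$$\mu=\begin{cases}2/\pi,&\theta/\pi\text{ irrational},\\ q^{-1}\cot(\pi/2q),&\theta=\pi p/q,\ q\text{ even},\\ q^{-1}\csc(\pi/2q),&\theta=\pi p/q,\ q\text{ odd}.\end{cases}$$

*Both limits are continuous in $\theta$ exactly where $\theta/\pi$ is irrational.*

For the rectangular pulse, the jump grows without bound with the pulse length.

**Corollary 5.2.** *(i) For the rectangular pulse $(1,\dots,1)$ of length $m\ge2$,*

$$E(\delta)\sim\frac1{12\delta},\qquad n(\delta)\sim\frac m{2\delta}.$$

*Every filter meeting the mask has at least $m/(2\delta)-2m$ taps, so the optimal filter is also asymptotically the shortest.*

*(ii) Let $m\ge3$. Every symmetric pulse ($s_j=s_{d-j}$) sufficiently close to the rectangular one has $m-1$ simple nulls. For almost every such pulse,*

$$\frac1{54\sqrt m}<\kappa<\frac1{\sqrt{12m}},\qquad \Gamma>0.43\sqrt m.$$

Finally, the example of [5] can be solved exactly when the length is free. There $m=10$, the peak is at least $0.85$, and the sidelobe level is $0.25$. Take the even multiplier sequence whose nonzero entries are

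$$(\lambda_0,\lambda_{\pm1},\lambda_{\pm10})=(2053,\,-980,\,13)/3400.$$

The filter $u_k=\sum_js_j\lambda_{k+j}$ has an even output, given in Table 1 and zero for $k\ge20$.

*Table 1: Output of the optimal filter*

| $k$ | $0$ | $1,\dots,9$ | $10$ | $11,\dots,19$ |
|---|---|---|---|---|
| $3400\,\psi_k$ | $2890$ | $93(10-k)+13k$ | $-850$ | $13(20-k)$ |

The mask is met, with equality at $0,\pm1,\pm10$, and the multipliers have the signs required in A.1. Hence the unrestricted optimum has exactly 30 taps and noise gain $24971/68000\approx0.36722$. The table in [5] implies about $0.3675$ for 21 taps.

## 6. CONCLUSIONS

At low sidelobe levels, the noise gain of an EC filter is governed by the nulls of highest order and by the rational relations among their frequencies. For simple nulls, these relations can change the advantage over regularized least squares from a constant to the order of $\sqrt J$. All limits are taken for a fixed pulse, and no uniformity in the pulse is claimed. Convergence of $\delta\,n(\delta)$ for nulls of unequal orders is not proved here.

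## APPENDIX: PROOFS

Put $D=1/\delta$ and $u=Du_\delta$, so that $\psi_0=D$ and $|\psi_k|\le1$ for $k\ne0$. Let $(Tx)_k=x_{k+1}$, $\Delta=T-1$, $\Delta^*=T^{-1}-1$ and $\langle x,y\rangle=\sum\bar x_ky_k$.

A function $\phi(z)=\sum\phi_jz^j$ on the circle acts as $\phi(T)$. This operator is positive semidefinite if $\phi\ge0$, and $\phi(T)(\zeta^kg_k)=\zeta^k(\phi(\zeta T)g)_k$. Write $R(z)=s(z)s(1/z)$, which equals $|s(z)|^2$ on the circle.

### A.1. The multipliers

The least squares output has symbol $R/(R+\alpha)$, which tends to $1$ in $L^1$ as $\alpha\to0$. After rescaling it meets any given mask. The feasible set is thus nonempty, closed and convex, and it has a unique element of least norm.

Since $\psi\in\ell^2$, all but finitely many $k$ have $|\psi_k|\le1/2$. Dropping those sidelobe constraints leaves $u$ a local, hence global, minimizer. The Kuhn–Tucker theorem for finitely many linear constraints gives a finitely supported real $\lambda$ with

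$$u=s(T)\lambda,\qquad\psi=R(T)\lambda,\qquad\lambda_k\psi_k=-|\lambda_k|\quad(k\ne0). \tag{2}$$

This proves Lemma 2.1. Conversely, a feasible filter satisfying (2) is optimal, by convexity.

For finitely supported real $x$, define

$$\Phi(x)=\tfrac12\|s(T)x\|^2-Dx_0+\sum_{k\ne0}|x_k|.$$

Then

$$\Phi(x)\ge\tfrac12\|s(T)x\|^2-\langle\psi,x\rangle=\tfrac12\|s(T)(x-\lambda)\|^2-\tfrac12\|u\|^2,$$

with equality at $x=\lambda$. So $\lambda$ is the unique minimizer of $\Phi$, and $\Phi(\lambda)=-\frac12\|u\|^2$. Since $\Phi$ is invariant under reflection, $\lambda$ and $\psi$ are even. If $L=\max\operatorname{supp}\lambda$, then

$$n(\delta)=2L+m.$$

For integers $K\ge1$, put $M(K)=\sum_{k\ge K}|\lambda_k|=-\sum_{k\ge K}\psi_k\lambda_k$.

**Lemma A.1.** $L\le K+C(1+M(K))$.

*Proof.* Suppose that $\lambda$ vanished at $d$ consecutive indices in $[1,L]$. The parts of $\lambda$ on either side would have images under $s(T)$ with disjoint supports. Deleting the right part would then decrease $\Phi$, which is impossible.

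Also, $\lambda_k\ne0$ with $k\ge1$ implies $1=|\psi_k|\le C\sum_{|j|\le d}|\lambda_{k+j}|$. So at most $CM(K)$ entries with $k\ge K+d$ are nonzero, and the gaps between them are bounded. ∎

### A.2. The length when there is a null

Let $D$ be large. Since $\sum\psi_k\zeta^k=0$ at a null and $\psi$ is supported in $[-L-d,L+d]$,

$$D\le2(L+d),\qquad\|\psi\|_1\le CL. \tag{3}$$

This is the lower bound in Theorem 3.2(ii).

For the upper bound, the nulls are first separated. The function $R_\zeta(z)=R(z)/|z-\zeta|^{2r_\zeta}$ is a nonnegative trigonometric polynomial of degree at most $d$. It equals $a_\zeta^2$ at $\zeta$ and vanishes at the other nulls. Hence $p=1/\sum_\zeta R_\zeta$ is positive and analytic on the circle, its coefficients decay exponentially, and $p(\zeta)=a_\zeta^{-2}$. Define

$$G^\zeta_k=\zeta^{-k}(R_\zeta(T)\lambda)_k,\qquad\lambda^\zeta_k=\zeta^k(p(\zeta T)G^\zeta)_k,\qquad Y^\zeta=\Delta^{r_\zeta}G^\zeta.$$

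Then $\lambda=\sum_\zeta\lambda^\zeta$, and

$$((\Delta^*\Delta)^{r_\zeta}G^\zeta)_k=\zeta^{-k}\psi_k,\qquad\langle\psi,\lambda^\zeta\rangle=\langle Y^\zeta,p(\zeta T)Y^\zeta\rangle\ge0. \tag{4}$$

The sequence $G^\zeta$ is supported in $[-L-d,L+d]$. Repeated summation in (4), using (3), gives

$$\|\Delta^jG^\zeta\|_\infty\le CL^{2r_\zeta-j}\ \ (j<2r_\zeta),\qquad\|\Delta^jG^\zeta\|_1\le CL^{2r_\zeta+1-j}\ \ (j\le2r_\zeta). \tag{5}$$

Put $X_\zeta(K)=-\operatorname{Re}\sum_{k\ge K}\psi_k\lambda_k^\zeta$, so that $M(K)=\sum_\zeta X_\zeta(K)$.

**Lemma A.2.** *There are constants $C_1\ge1$ and $w_0$, depending only on $s$, such that:*

*(a) $X_\zeta(K)\le C_1KL^{2r_\zeta}$ for $K\ge D$.*

*(b) For $K\ge\sqrt D$ and integers $w\ge w_0$, with $h=M(K)-M(K+w)$,*

$$X_\zeta(K)\le C_1\big(w^{2r_\zeta+1}+h^2w^{-2r_\zeta-1}\big).$$

*Proof.* (a) The symbol $pR_\zeta$ is real and $\lambda$ is real and even, so $\operatorname{Re}\lambda^\zeta$ is even. By (4) and (5),

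$$2X_\zeta(K)=-\langle\psi,\lambda^\zeta\rangle+\sum_{|k|<K}\psi_k\operatorname{Re}\lambda_k^\zeta\le C(D+2K)L^{2r_\zeta}.$$

(b) In this part write $q=r_\zeta$ and drop the superscript $\zeta$. Put $\Lambda=h/w+w^{2q}$.

By (4), $|\Delta^{2q}G_k|=|\psi_{k+q}|\le1$ for $k\ge K$. So for $0\le l\le w$, $G_{K+l}$ differs by $O(w^{2q})$ from the polynomial

$$\Pi(l)=\sum_{j<2q}\binom lj\Delta^jG_K.$$

For $d\le l<w-d$, $G_{K+l}$ involves only entries of $\lambda$ in $[K,K+w)$. Hence $\sum_{d\le l<w-d}|\Pi(l)|\le Cw\Lambda$. Rescaling by $w$ and using equivalence of norms on polynomials of degree less than $2q$ gives, for $w\ge w_0$,

$$|\Delta^jG_K|\le C\Lambda w^{-j}\qquad(j<2q).$$

For every integer $l$, $|\Delta^{2q}G_{K+l}|\le1+l^2$. Indeed, the exceptional value $D\le K^2$ occurs only at $l=-K-q$. Summing from $K$, by downward induction on $j$,

$$|\Delta^jG_{K+l}|\le C\Lambda w^{-j}(1+|l|)^{2q+2}\qquad(0\le j\le2q,\ l\in\mathbb Z). \tag{6}$$

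Let $H=p(\zeta T)G$. Exponential decay and (6) give $|\Delta^jH_K|\le C\Lambda w^{-j}$. By (4) and $q$ summations by parts,

$$-X_\zeta(K)=\operatorname{Re}\Big[\sum_{k\ge K}\bar Y_k(p(\zeta T)Y)_k+\sum_{j<q}\overline{((\Delta^*)^{q-1-j}Y)_{K-1}}\;\Delta^jH_K\Big].$$

The second sum is $O(\Lambda^2w^{1-2q})$ by (6). Split $Y=Y^++Y^-$ into its parts on $k\ge K$ and $k<K$. The first sum is then

$$\langle Y^+,p(\zeta T)Y^+\rangle+\langle Y^+,p(\zeta T)Y^-\rangle.$$

The first term is nonnegative. The second is $O(\Lambda^2w^{-2q})$, by (6) and exponential decay. Thus $X_\zeta(K)\le C\Lambda^2w^{1-2q}$, which implies (b). ∎

Put $\varepsilon=1/(2JC_1)$ and $B(K)=\{\zeta:KL^{2r_\zeta}>\varepsilon M(K)\}$.

**Lemma A.3.** *There are $\eta\in(0,1)$ and $M_0\ge1$, depending only on $s$, with the following property. Let $M=M(K)\ge M_0$. Suppose either that $K\ge\sqrt D$ and $B=Z$, or that $K\ge D$ and $B=B(K)$. Then some integer $w$ satisfies*

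$$1\le w\le\sum_{\zeta\in B}M^{1/(2r_\zeta+1)},\qquad M(K+w)\le(1-\eta)M.$$

*Proof.* For $\zeta\notin B$, Lemma A.2(a) gives $X_\zeta(K)\le M/(2J)$. In particular $B\ne\emptyset$.

For $\zeta\in B$, take $w_\zeta=\lfloor(\varepsilon M)^{1/(2r_\zeta+1)}\rfloor$, which is at least $w_0$ if $M_0$ is large. Let $w=\max_{\zeta\in B}w_\zeta$ and $h=M-M(K+w)$. Lemma A.2(b), applied with $w_\zeta$, gives $X_\zeta(K)\le M/(2J)+Ch^2/M$. Summing over all nulls yields $M\le M/2+Ch^2/M$, so $h\ge\eta M$. ∎

Suppose first that all nulls have order $r$. Iterate Lemma A.3 with $B=Z$ until $M<M_0$. The steps are bounded by a geometric series, so Lemma A.1 gives

$$L\le K+C(1+M(K))^{1/(2r+1)}\qquad(K\ge\sqrt D). \tag{7}$$

*Proof of the upper bound in Theorem 3.2(ii).* The orders are now arbitrary. Let $K_0=\lceil D\rceil$; we may assume $K_0\le L$. Starting at $K_0$, iterate Lemma A.3 with $B=B(K)$ until a point $K_*$ with $M(K_*)<M_0$ is reached. By Lemma A.1, $L\le K_*+C$.

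The set $B(K)$ increases with $K$, so the iteration splits into at most $J$ phases on which $B$ is constant. Consider a phase running from $K$ to $K'$. Then $K\le L$, since $M(K)>0$. With $\beta=1/(2r+1)$, geometric decay and the definition of $B(K)$ give

$$K'-K\le C\sum_{\zeta\in B}M(K)^{1/(2r_\zeta+1)}\le C\sum_{\zeta\in B}L\Big(\frac KL\Big)^{1/(2r_\zeta+1)}\le CL\Big(\frac KL\Big)^{\beta}.$$

Thus $K'/L\le C(K/L)^\beta$, and so $K_*/L\le C(K_0/L)^{\beta^J}$. For large $D$, (3) gives $K_*/L\ge1/2$. Hence $L\le CD$. ∎

### A.3. Passage to the limit

For continuous, compactly supported, $V$-valued $\varphi$, approximation by step functions gives

$$\frac1D\sum_k\Big|\sum_{\zeta\in Z_*}\varphi_\zeta(k/D)\zeta^k\Big|\to\int N(\varphi). \tag{8}$$

*Compactness.* For $\zeta\in Z_*$, consider the functions

$$D^{-2r}G^\zeta_{\lfloor Dt\rfloor}\qquad\text{and}\qquad D^{-r}Y^\zeta_{\lfloor Dt\rfloor}.$$

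By (5) and $L\le CD$, they have a common compact support and uniformly bounded variation, and the first has jumps $O(1/D)$. The second is the $r$th difference quotient of the first.

By the theorems of Arzelà–Ascoli and Helly, every sequence $D\to\infty$ has a subsequence along which the first converges uniformly and the second in $L^2$. Write the limits as $a_\zeta^2f_\zeta$ and $a_\zeta^2f_\zeta^{(r)}$. The function $f$ is compactly supported, lies in $H^r$, and is $V$-valued because $G^{\bar\zeta}=\overline{G^\zeta}$.

By (5), $p(\zeta T)G^\zeta=a_\zeta^{-2}G^\zeta+O(D^{2r-1})$, and $\lambda^\zeta=O(D^{2r-2})$ for $\zeta\notin Z_*$. Therefore, uniformly in $k$,

$$D^{-2r}\lambda_k=\sum_{\zeta\in Z_*}f_\zeta(k/D)\zeta^k+o(1). \tag{9}$$

Next, $\|u\|^2=\langle\psi,\lambda\rangle=\sum_\zeta\langle Y^\zeta,p(\zeta T)Y^\zeta\rangle$. Nulls outside $Z_*$ contribute $O(D^{2r-1})$. For $\zeta\in Z_*$, replacing $p(\zeta T)$ by $a_\zeta^{-2}$ causes an error of at most $C\|Y^\zeta\|_\infty\|\Delta Y^\zeta\|_1=O(D^{2r})$. Hence

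$$D^{-2r-1}\|u\|^2\to\sum_{\zeta\in Z_*}a_\zeta^2\int|f_\zeta^{(r)}|^2. \tag{10}$$

Since $L\le CD$, (8)–(10) give $D^{-2r-1}\Phi(\lambda)\to I(f)$.

*Minimality.* Let $\varphi$ be smooth, compactly supported and $V$-valued, and put

$$x_k=D^{2r}\sum_{\zeta\in Z_*}\varphi_\zeta(k/D)\zeta^k.$$

Write $s(\zeta z)=(z-1)^rQ_\zeta(z)$, so that $|Q_\zeta(1)|=a_\zeta$. Then $s(T)x$ is supported on $O(D)$ indices, and

$$(s(T)x)_k=D^r\sum_{\zeta\in Z_*} Q_\zeta(1)\varphi_\zeta^{(r)}(k/D)\zeta^k+O(D^{r-1}).$$

Cross terms between distinct nulls average to zero in $\|s(T)x\|^2$. With (8), this gives $D^{-2r-1}\Phi(x)\to I(\varphi)$.

Since $\Phi(\lambda)\le\Phi(x)$, it follows that $I(f)\le I(\varphi)$. Mollification extends this to every compactly supported $\varphi\in H^r$.

*Conclusion.* The functional $I$ is strictly convex on this class, so $f$ is its unique minimizer, and (9) and (10) hold without passing to a subsequence. The substitutions $f\mapsto\bar f$ and $f(t)\mapsto f(-t)$ preserve $I$, so $f$ is real and even.

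A sufficiently narrow bump $\varphi$ has $\int N(\varphi)<\sum\varphi_\zeta(0)$. A small multiple of it then has $I<0$, so $f\ne0$. The identity $\Phi(\lambda)=-\frac12\|u\|^2$ and (10) complete Theorem 3.1. Since $E(\delta)=D^{-2}\|u\|^2$, they also give Theorem 3.2(i).

For Theorem 3.2(iii), the uniform convergence of $D^{-2r}G^\zeta_{\lfloor Dt\rfloor}$ gives $\liminf L/D\ge\tau$. For $t>\tau$, (9) and $L\le CD$ give $M(\lceil tD\rceil)=o(D^{2r+1})$. By (7), $L\le tD+o(D)$. Hence $L/D\to\tau$. ∎

### A.4. Proof of Theorem 3.3

Let $\gamma\in\ell^1$ be the Fourier coefficient sequence of $1/R$. Then $\lambda=\gamma*\psi$, so

$$|\lambda_k-D\gamma_k|\le\|\gamma\|_1\quad\text{for all }k. \tag{11}$$

By residues, as $k\to+\infty$,

$$\gamma_k=k^{\ell-1}\rho^k\Big(\sum_jc_j\omega_j^k+o(1)\Big),$$

where the $c_j$ are nonzero and the $\omega_j$ are at most $d$ distinct unimodular numbers. Their Vandermonde matrix is invertible, so $\max_{1\le j\le d}|\gamma_{k+j}|$ is comparable to $k^{\ell-1}\rho^k$ for large $k$.

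Let $K$ be the large solution of $DK^{\ell-1}\rho^K=1$, rounded up. Then

$$K=\frac{\log D+(\ell-1)\log\log D}{\log(1/\rho)}+O(1).$$

By (11), $L\to\infty$. Applying (11) just beyond $L$ gives $DL^{\ell-1}\rho^L\le C$, whence $L\ge K-C$.

Conversely, (11) gives $|\lambda_k|\le C$ for $|k-K|\le d$. Split $\lambda=\lambda^++\lambda^-$ at $K$. Since $R\ge0$ and $R$ has degree $d$,

$$M(K)=-\langle\lambda^+,R(T)\lambda\rangle\le-\langle\lambda^+,R(T)\lambda^-\rangle\le C.$$

Lemma A.1 gives $L\le K+C$. Finally, $\|\lambda\|_1\le C\|\psi\|_1\le CD$, so

$$\|u\|^2=D\lambda_0-\sum_{k\ne0}|\lambda_k|=D^2\gamma_0+O(D).\qquad∎$$

### A.5. Proofs of Theorems 4.1 and 4.2

Here $r=1$, and the minimizer $f$ is even and $V_0$-valued.

*Theorem 4.1(i).* Let $g=\sum f_\zeta$. By Cauchy–Schwarz and the definition of $\nu$,

$$I(f)\ge\frac1{2b}\int g'^2+\nu\int|g|-g(0).$$

The convex functional on the right is minimized by

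$$g^\circ(t)=\frac{b\nu}2\Big(\frac1{2\nu}-|t|\Big)_+^2,$$

because $-(g^\circ)''/b+\nu\mathbf 1_{\{|t|<1/(2\nu)\}}$ is the unit point mass at $0$. Its minimum is $-b/(24\nu)$. If $N(c^\circ)=\nu$, then $I(g^\circ c^\circ)$ has this value, so $f=g^\circ c^\circ$.

*Lower bound in (ii).* Put $y_\zeta=-a_\zeta^2f_\zeta'$ on $(0,\infty)$. Vary $f$ in both directions by an even $V_0$-valued test function $\varphi$. The triangle inequality for $N$ and (1) give

$$\Big|\int_0^\infty\langle y,\varphi'\rangle+\frac12\sum_\zeta\varphi_\zeta(0)\Big|\le\int_0^\infty\|\varphi\|_2.$$

Hence $y$ is Lipschitz, $\|y'\|_2\le1$, and $y_\zeta(0)=1/2$ for every $\zeta$. At time $t$, at most $36t^2$ components can therefore be below $1/3$. It follows that

$$\kappa=2\int_0^\infty\sum_\zeta\frac{y_\zeta^2}{a_\zeta^2}\,dt\ge\frac29\int_0^\infty\sum_{i>36t^2}a_i^{-2}\,dt=\frac W{27}.$$

*Upper bound in (ii).* Now let $y:[0,\infty)\to\mathbb R^Z$ be any compactly supported Lipschitz path with $y_\zeta(0)=1/2$ for all $\zeta$ and $|\langle y',c\rangle|\le N(c)$ for all $c\in V_0$, almost everywhere. Then

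$$\frac12\sum_\zeta f_\zeta(0)=-\int_0^\infty\big(\langle y',f\rangle+\langle y,f'\rangle\big)\le\int_0^\infty\Big(N(f)+\frac12\sum_\zeta a_\zeta^2f_\zeta'^2+\frac12\sum_\zeta\frac{y_\zeta^2}{a_\zeta^2}\Big).$$

Since $f$ is even, this says that

$$\kappa\le2\int_0^\infty\sum_\zeta y_\zeta^2/a_\zeta^2. \tag{12}$$

The path $y_\zeta=(\frac12-t/(\sigma a_\zeta))_+$ has $\|y'\|_1\le1$, so it is admissible by (1). It gives $\kappa\le\sigma^2/12$.

*Part (iii).* By Weyl's criterion, $N(c)=\mathbb E|X|$ for $c\in V_0$. Here $X$ is a sum of independent terms $2c_\zeta\cos U_\zeta$, one for each conjugate pair with $U_\zeta$ uniform, and of terms $\pm c_\zeta$ with fair signs for the real nulls. The term for $\zeta=1$ may be given a random sign because the remaining sum is symmetric.

Thus $\mathbb EX^2=\|c\|_2^2$ and $\mathbb EX^4\le3\|c\|_2^4$. Hölder's inequality gives $N(c)\ge\|c\|_2/\sqrt3$. Hence $\nu\ge1/\sqrt{3J}$, and (i) gives $\kappa\le b\sqrt{3J}/12$.

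Next, let $y_i=1/2$ up to time $\frac32\sqrt i$, and let it fall linearly to $0$ at time $3\sqrt i$. Then

$$\|y'(t)\|_2^2\le\sum_{t^2/9<i<4t^2/9}\frac1{9i}\le\frac{1+\log4}9<\frac13,$$

so the path is admissible. Since $\int y_i^2=\sqrt i/2$, (12) gives $\kappa\le W$. ∎

*Theorem 4.2.* Before rescaling, the least squares filter $v$ has output $e_0-\xi$, where $\xi$ has symbol $\alpha/(R+\alpha)$. Its noise gain is the mean of $R/(R+\alpha)^2$.

Near a null, $R\sim a_\zeta^2(\theta-\arg\zeta)^2$. Substituting $\theta-\arg\zeta=\sqrt\alpha\,t$ and using dominated convergence gives, for fixed $k$,

$$\alpha^{-1/2}\xi_k\to\frac12\sum_\zeta\frac{\zeta^k}{a_\zeta},\qquad\alpha^{1/2}\|v\|^2\to\frac\sigma4.$$

The symbol of $\xi$ is positive, so $|\xi_k|\le\xi_0$ for all $k$. By Dirichlet's approximation theorem, some $k\ne0$ makes all the $\zeta^k$ as close to $1$ as desired. Hence $\delta_\alpha\sim\sigma\sqrt\alpha/2$ and $\delta_\alpha E_\alpha\to\sigma^2/8$. Theorem 3.2(i) gives $\Gamma=\sigma^2/(8\kappa)$.

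Theorem 4.1(ii) gives $\Gamma\ge3/2$. It also gives

$$\sigma^2\le W\sum_{i\le J}i^{-1/2}\le54\kappa\sqrt J, \tag{13}$$

so $\Gamma\le7\sqrt J$. For $s=(1,-1)$, $\sigma=b=\nu=1$ and $\kappa=1/12$, so $\Gamma=3/2$. The last assertion follows from Corollary 5.2(ii) with $m=J+1$. ∎

### A.6. Proofs of the corollaries

*Corollary 5.1.* Both nulls have $a_\zeta=2\sin\theta$. The only admissible vector in the definition of $\nu$ is $c^\circ=(\frac12,\frac12)$, so $\nu$ is the mean of $|\cos k\theta|$. This is $2/\pi$ for irrational $\theta/\pi$. For $\theta=\pi p/q$ it is $q^{-1}\sum_{k=0}^{q-1}|\cos(\pi k/q)|$, which sums to the stated values.

Theorems 3.2 and 4.1(i) give the limits. The values of $\mu$ at rational points differ from $2/\pi$ and tend to it as $q\to\infty$, which gives the continuity statement. ∎

*Corollary 5.2(i).* The nulls are the $m$th roots of unity other than $1$, and $a_\zeta=m/|\zeta-1|$. So $b=2/m$ and $c_\zeta^\circ=|\zeta-1|^2/(2m)$.

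If $\sum c_\zeta=1$, the sequence $\sum c_\zeta\zeta^k$ has period $m$, mean zero, and value $1$ at $k=0$. Hence $N(c)\ge2/m$. For $c^\circ$, the sequence is

$$\mathbf 1_{k\equiv0}-\tfrac12\mathbf 1_{k\equiv1}-\tfrac12\mathbf 1_{k\equiv-1}\pmod m,$$

so equality holds. Theorems 3.2 and 4.1(i) apply with $\nu=2/m$.

For any filter with $n$ taps, the sums of its output over the residue classes modulo $m$ are equal. If it meets the mask, comparing the classes $0$ and $1$ gives $1\le2\delta\lceil(n+m-1)/m\rceil$. This is the bound on $n$.

*Corollary 5.2(ii).* Divide a symmetric pulse polynomial by $1+z$ if $d$ is odd. Up to a power of $z$, the result is a real polynomial in $z+1/z$. For the rectangular pulse, the roots of this polynomial are simple and lie in $(-2,2)$, and this persists under small symmetric perturbations.

The coefficient $s_0$ and the null angles in $(0,\pi)$ are therefore smooth local coordinates for symmetric pulses. Dependent angles lie in countably many hyperplanes, so almost every nearby pulse has independent nulls.

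The quantities $b$ and $\sigma$ are continuous in these coordinates. At the rectangular pulse,

$$\frac{b\sqrt{3(m-1)}}{12}<\frac1{\sqrt{12m}},\qquad\sigma=\frac2m\cot\frac\pi{2m}>1,$$

and both strict inequalities persist nearby. Theorem 4.1(iii) and (13) give the bounds on $\kappa$. Finally, $\Gamma=\sigma^2/(8\kappa)>\sqrt{12m}/8>0.43\sqrt m$. ∎
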